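\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sH}{\mathsf{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xe}{x^{\star}_{\varepsilon}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
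\DeclareMathOperator{\bd}{bd}

\begin{document}

\title[Exact Rates for the Entropic Penalty in Quadratic Programming]{Exact Approximation Rates for the\\ Entropic Penalty in Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karumanchi, Rioux, and Goldfeld proved that solutions of an entropically penalized concave quadratic program (QP) approach the unregularized solution set exponentially fast as the penalty parameter $\eps$ vanishes. We determine the rate for every QP over a polytope in standard form, with no condition on the cost matrix and no uniqueness or nondegeneracy assumption. Unless it is identically zero, the error is of exact order $\eps\log(1/\eps)$, $\eps$, or $e^{-\lambda/\eps}$. We give a criterion for each case, a formula for $\lambda$, and the leading constant of the cost gap. The exponential rate holds for all linear terms if and only if the objective is concave along the edges of the polytope, a condition met by many indefinite programs. Under this condition it also holds for all local minimizers. For concave QPs we prove a nonasymptotic bound which implies the earlier one and attains the exact exponent. The results apply to softassign and to discrete Gromov--Wasserstein problems with arbitrary costs.
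\end{abstract}

\maketitle

\section{Introduction}

Many matching problems amount to minimizing a nonconvex quadratic function over a polytope. Two prominent examples are the relaxed quadratic assignment problem, posed over bistochastic matrices, and the discrete Gromov--Wasserstein (GW) problem, posed over couplings. Popular solvers for both \cite{RYM99,PCS16,SPKS16} subtract from the objective a small multiple of the entropy
\[
\sH(x)\coloneqq-\sum_i x_i\log x_i,\qquad x\geq0,\quad 0\log0\coloneqq0,
\]
so that each linearized subproblem can be handled by matrix scaling. The penalty moves the minimizers, and it is important to know by how much.

Karumanchi, Rioux, and Goldfeld \cite{KRG25} showed that the displacement is exponentially small when the cost matrix is negative semidefinite. They also gave convex and indefinite examples in which it is of linear order, and asked for conditions, verifiable a priori, which ensure an exponential rate beyond the concave case. Their work leaves open the true exponent for concave programs and gives no upper bound on the displacement for any other program.

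\subsection{Contributions}
We settle these questions for the penalized quadratic program (QP)
\begin{equation}\label{eq:QP}\tag{$\mathrm{QP}_\eps$}
\min_{x\in\cK}f_\eps(x),\qquad f_\eps\coloneqq f-\eps\sH,\qquad f(x)\coloneqq\tfrac12x\T\rM x+c\T x,
\end{equation}
where $\rM\in\RR^{n\times n}$ is symmetric and $\cK\coloneqq\{x\in\RR^n:\rA x=b,\ x\geq0\}$. Our standing assumption is that of \cite{KRG25}.

\begin{assumption}\label{assn}
The set $\cK$ is a nonempty polytope on which $f$ is not constant.
\end{assumption}

Write $f^\star\coloneqq\min_\cK f$ and $\cS\coloneqq\argmin_\cK f$. For each $\eps>0$, let $\xe$ be any solution of \eqref{eq:QP}.

\begin{theorem}[Exact approximation rates; informal]\label{thm:informal}
For every symmetric $\rM$, either $\xe\in\cS$ for all $\eps>0$, or $\dist(\xe,\cS)$ is bounded above and below, for small $\eps$, by positive multiples of one of
\[
\eps\log(1/\eps),\qquad \eps,\qquad e^{-\lambda/\eps}\ \text{ with an explicit }\lambda>0.
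\]
For fixed $\rM$ and $\cK$, the exponential rate holds for every $c$ satisfying Assumption~\ref{assn} if and only if $(v-w)\T\rM(v-w)\leq0$ for every edge $[v,w]$ of $\cK$.
\end{theorem}

The first assertion is made precise in Theorem~\ref{thm:main}, which also gives the cost gap $f(\xe)-f^\star$ up to a factor $1+o(1)$. In particular, this gap is $O(\eps^2\log^2(1/\eps))$ for every QP, and that order is attained. The corresponding bound in \cite[Proposition 5]{KRG25} is $O(\eps)$, or $o(\eps)$ when $\xe$ converges.

The second assertion is part of Theorem~\ref{thm:edge}. The edge condition does not involve $c$ or the solution set, and it holds for all bilinear programs with separate constraints. Under this condition we describe all \emph{local} minimizers of $f_\eps$ for small $\eps$: each is exponentially close to a local minimizer of $f$, again with an exact exponent.

These two results are asymptotic. For concave QPs, Theorem~\ref{thm:explicit} adds a bound with explicit constants. It implies the main theorem of \cite{KRG25}, holds on a range of $\eps$ that is at least as large, and has the exact exponent. For concave softassign problems with integer data, it gives an estimate depending only on the problem size. Section~\ref{sec:GW} treats GW problems.

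\subsection{Literature review}
For linear programs (LPs), Cominetti and San Mart\'in \cite{CSM94} proved exponential convergence to an entropically selected solution, with decay governed by the slacks of a dual solution. Weed \cite{Wee18} obtained explicit constants and showed that they cannot be improved in the worst case. His entropy inequality is an ingredient of Theorem~\ref{thm:explicit}. M\"uller and Cayci \cite{MC24} proved exponential upper and lower bounds, matching up to a polynomial factor, for regularized Markov decision processes.

The closest work is \cite{KRG25}, which represents a concave QP through a family of LPs and then applies Weed's bound. That representation builds on \cite{ZGMS24}, where an $O(\eps\log(1/\eps))$ bound is proved for the optimal \emph{value} of the Euclidean quadratic GW problem. It has since been extended to indefinite matrices and used for statistical and algorithmic purposes \cite{RMPG26,MRP26}. We do not use this representation, except to compare constants.

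Several tools come from nonlinear programming. Lemma~\ref{lem:growth} is a form of the classical quadratic growth property \cite{BI95,LS00}, which simplifies at solutions of maximal entropy. Failure of strict complementarity is known to slow the convergence of the logarithmic barrier \cite{WO02}, and it plays the same role here. Edge-concavity and the vertex decomposition used for Theorem~\ref{thm:explicit}(1) are taken from Tardella's work on convex envelopes \cite{Tar04}. The use of a bilinear form to study a concave QP goes back to Konno \cite{Kon76}.

\section{Notation and Preliminaries}

\subsection{Notation}
Norms and distances are Euclidean unless indicated otherwise. Asymptotic statements refer to $\eps\downarrow0$. We write $s\sim t$ if $s/t\to1$, and $s\asymp t$ if $s/t$ eventually lies between two positive constants. The letter $C$ denotes constants that do not depend on $\eps$ and may change from line to line. Let $\cV$ be the vertex set of $\cK$, and put
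\[
Q(d)\coloneqq d\T\rM d,\qquad R_1\coloneqq\max_{x\in\cK}\|x\|_1,\qquad R_\sH\coloneqq\max_\cK\sH-\min_\cK\sH,\qquad \bar R\coloneqq1+R_\sH/R_1.
\]
After deleting the coordinates that vanish identically on $\cK$, we may and do assume that $\cK$ contains a strictly positive vector.

\subsection{Local Geometry of the Feasible Set}
For $z\in\cK$, let $J_z\coloneqq\{j:z_j=0\}$ and $m_z(d)\coloneqq\sum_{j\in J_z}d_j$. The smallest face containing $z$ is $F_z\coloneqq\{x\in\cK:m_z(x)=0\}$. Its direction space, the tangent cone at $z$, and a section of that cone are
\[
L_z\coloneqq\{d\in\ker\rA:d_{J_z}=0\},\qquad T_z\coloneqq\{d\in\ker\rA:d_{J_z}\geq0\},\qquad P_z\coloneqq\{\xi\in T_z:m_z(\xi)=1\}.
\]
The cone $T_z$ is generated by $\{v-z:v\in\cV\}$, and $z+d\in\cK$ for all small $d\in T_z$. The map $w\mapsto w_{J_z}$ is injective on $\ker\rA\cap L_z^\perp$, so every $d\in\ker\rA$ splits as
\begin{equation}\label{eq:split}
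d=u+w,\qquad u\in L_z,\quad w\perp L_z,\quad \|d_{J_z}\|\leq\|w\|\leq C\|d_{J_z}\|.
\end{equation}
In particular, $P_z\cap L_z^\perp$ is compact.

Let $g_z\coloneqq\nabla f(z)$ and $T_z^0\coloneqq\{d\in T_z:g_z\T d=0\}$. When $g_z\perp L_z$, define
\begin{equation}\label{eq:lambda}
\lambda_z\coloneqq\min_{\xi\in P_z}g_z\T\xi=\min_{v\in\cV\setminus F_z}\frac{g_z\T(v-z)}{m_z(v)},
\end{equation}
with $\lambda_z=+\infty$ if $F_z=\cK$. This is the least first-order cost per unit of mass placed outside the support of $z$. Finally, let $h_z$ have entries $-1-\log z_i$ for $i\notin J_z$ and $0$ for $i\in J_z$, and set
\[
\psi_z(\xi)\coloneqq h_z\T\xi+\sH(\xi_{J_z}),\qquad\xi\in P_z.
\]
Note that $h_z\perp L_z$ if and only if $z$ is the unique maximizer of $\sH$ on $F_z$. We drop the subscript $z$ when the base point is clear.

\subsection{Entropic Penalty in Concave Quadratic Programming}\label{sec:known}
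We recall the result to be improved. For $v\in\cV\cap\cS$, let $\kappa_v$ be the least positive value of $g_v\T(w-v)$ over $w\in\cV$. Suppose that $\rM=-\rB\T\rB$, and let
\[
W(u)\coloneqq\tfrac12\|u\|^2+\min_{x\in\cK}(c-\rB\T u)\T x=\min_{x\in\cK}\bigl\{f(x)+\tfrac12\|u-\rB x\|^2\bigr\}.
\]
Denote by $\cC_v$ the set of $u$ for which the vertex $v$ attains this minimum. Let $\alpha$ be the infimum of $W-f^\star$ over $\bigcup_{v\in\cV\setminus\cS}\cC_v$. For $v\in\cV\cap\cS$, put
\[
\gamma_v\coloneqq\dist(\rB v,\bd\cC_v),\qquad
\Delta_v\coloneqq\min\Bigl\{\kappa_v,\ \frac{\gamma_v}2\min_{w\in\cV,\ \rB w\neq\rB v}\|\rB(w-v)\|\Bigr\},
\]
and let $\gamma$ and $\Delta$ be their minima over $\cV\cap\cS$. Minima over empty sets are $+\infty$.

\begin{theorem}[Theorem 3 in \cite{KRG25}]\label{thm:KRG}
If $\rM=-\rB\T\rB$ and $0<\eps<\min\bigl\{\frac{\alpha}{R_\sH},\frac{\gamma^2}{8R_\sH},\frac{\Delta}{R_1+R_\sH}\bigr\}$, then
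\[
\dist(\xe,\cS)\leq2R_1\exp\Bigl(\bar R-\frac{\Delta}{2\eps R_1}\Bigr).
\]
\end{theorem}

\section{Approximation Gap for General Quadratic Programs}\label{sec:general}

Let $\sH^\star\coloneqq\max_\cS\sH$, and let $\cZ\coloneqq\{z\in\cS:\sH(z)=\sH^\star\}$ be the set of solutions of maximal entropy. Comparing $\xe$ with a point of $\cZ$ gives
\begin{equation}\label{eq:basic}
0\leq f(\xe)-f^\star\leq\eps\bigl(\sH(\xe)-\sH^\star\bigr)\leq\eps R_\sH,
\end{equation}
so all cluster points of $\xe$ lie in $\cZ$. For $z\in\cZ$, optimality gives $g_z\T d\geq0$ on $T_z$, and hence $g_z\perp L_z$ and $\lambda_z\geq0$. We sort the points of $\cZ$ into three types and attach a constant to each.
\begin{itemize}
\item We call $z$ \emph{degenerate} if $\lambda_z=0$, that is, if strict complementarity fails. In this case
\[
a_z\coloneqq\max_{d\in T^0_z}\bigl\{m_z(d)-\tfrac12Q(d)\bigr\}.
\]
\item We call $z$ \emph{off-center} if $\lambda_z>0$ and $h_z\not\perp L_z$. In this case
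\[
a_z\coloneqq\max_{d\in L_z}\bigl\{h_z\T d-\tfrac12Q(d)\bigr\}.
\]
\item We call $z$ \emph{centered} if $\lambda_z>0$ and $h_z\perp L_z$. In this case, provided that $\lambda_z<\infty$,
\[
a_z\coloneqq\max\bigl\{e^{\psi_z(\xi)-1}:\xi\in P_z,\ g_z\T\xi=\lambda_z\bigr\}.
\]
\end{itemize}

The solution set of an indefinite QP can have several branches that meet. The next result shows that this does not happen at points of maximal entropy.

\begin{proposition}[Solutions of maximal entropy]\label{prop:Z}
The set $\cZ$ is finite. For $z\in\cZ$, the set $N_z\coloneqq\{d\in L_z:Q(d)=0\}$ is a subspace orthogonal to $h_z$, and $\cS$ coincides with $z+N_z$ near $z$. The maxima defining $a_z$ are attained and positive.
\end{proposition}

Define the gain $G(\eps)\geq0$ by
\[
\min_\cK f_\eps=f^\star-\eps\sH^\star-G(\eps).
\]
We can now state the precise form of the first assertion of Theorem~\ref{thm:informal}.

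\begin{theorem}[Approximation gap]\label{thm:main}
Let $\rM$ be any symmetric matrix. Exactly one of the following cases occurs, and its conclusion holds for every choice of the solutions $\xe$.
\begin{enumerate}
\item Some point of $\cZ$ is degenerate. With $a$ the largest $a_z$ over such points,
\[
\dist(\xe,\cS)\asymp\eps\log(1/\eps),\qquad f(\xe)-f^\star\sim G(\eps)\sim a\,\eps^2\log^2(1/\eps).
\]
\item No point of $\cZ$ is degenerate and some point is off-center. With $a$ the largest $a_z$ over the off-center points,
\[
\dist(\xe,\cS)\asymp\eps,\qquad f(\xe)-f^\star\sim G(\eps)\sim a\,\eps^2.
\]
\item All points of $\cZ$ are centered and $\lambda\coloneqq\min_{z\in\cZ}\lambda_z<\infty$. With $a\coloneqq\max\{a_z:z\in\cZ,\ \lambda_z=\lambda\}$,
\[
\dist(\xe,\cS)\asymp e^{-\lambda/\eps},\qquad f(\xe)-f^\star\sim a\lambda\,e^{-\lambda/\eps},\qquad G(\eps)\sim a\,\eps\,e^{-\lambda/\eps}.
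\]
\item The maximizer of $\sH$ over $\cK$ belongs to $\cS$. Then $\xe$ equals this point for every $\eps>0$.
\end{enumerate}
\end{theorem}

The proof, given in Section~\ref{pf:general}, computes the gain available near each point of $\cZ$. Slower convergence goes with a larger gain. Thus the regularized problem selects a point of $\cZ$ at which convergence is slowest, which explains the order of the cases.

\begin{example}[All cases occur]
Let $\cK=\{x\in\RR^2:x_1+x_2=1,\ x\geq0\}$ and $f(x)=\frac12x_1^2-sx_1$. For $s<0$, case (3) holds with $\lambda=|s|$ and $a=1$. For $s=0$, case (1) holds with $a=\frac12$. For $0<s<\frac12$, case (2) holds with $a=\frac12\log^2\frac{1-s}s$. For $s=\frac12$, case (4) holds.
\end{example}

\section{Fast Rates Without Concavity}\label{sec:edge}

The criterion in Theorem~\ref{thm:main} involves the solution set. We now give one that involves only $\rM$ and $\cK$. Call $\rM$ \emph{edge-concave} if $Q(v-w)\leq0$ for every edge $[v,w]$ of $\cK$.

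\begin{example}
Let $\cK$ be a product of polytopes, and suppose that the corresponding diagonal blocks of $\rM$ are negative semidefinite. Only one factor varies along an edge of a product, so $\rM$ is edge-concave whatever its off-diagonal blocks are. This covers bilinear programs with separate constraints, as well as the mean-field energy of any pairwise Markov random field. Such objectives need not grow linearly away from $\cS$. For instance, $x_1y_1$ on a product of two probability simplices has value $t^2$ at $x_1=y_1=t$.
\end{example}

Call $z\in\cK$ \emph{stable} if $f$ is constant on $F_z$, $z$ maximizes $\sH$ on $F_z$, and $\lambda_z>0$. There are finitely many stable points, since $z$ is determined by $F_z$, and each has $\lambda_z<\infty$ by Assumption~\ref{assn}. Let $\cS_{\mathrm{loc}}$ be the set of local minimizers of $f$ on $\cK$.

\begin{theorem}[Edge-concave programs]\label{thm:edge}
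\leavevmode
\begin{enumerate}
\item Suppose that $\rM$ is edge-concave. For all small $\eps$, the local minimizers of $f_\eps$ on $\cK$ are in one-to-one correspondence with the stable points. The local minimizer $x_\eps(z)$ corresponding to $z$ satisfies
\[
x_\eps(z)\to z\in\cS_{\mathrm{loc}},\qquad \dist(x_\eps(z),\cS_{\mathrm{loc}})=\dist(x_\eps(z),F_z)\asymp e^{-\lambda_z/\eps}.
\]
Moreover, case (3) of Theorem~\ref{thm:main} holds.
\item If $\rM$ is not edge-concave, then case (1) of Theorem~\ref{thm:main} holds for some $c$, and case (2) holds for some other $c$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:edge}. At a local minimizer, the curvature of the entropy must compensate for the quadratic interaction between any two edge directions. This forces the interaction to contribute only $O(\eps)$ to the relevant first-order condition, which can then be solved as for an LP.

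\begin{remark}[Spurious local minimizers]
Example 1 of \cite{KRG25} exhibits regularized local minimizers whose limit is not locally minimal. Its feasible set is $[1,2]$, and the entropy does not act on the slacks of these two constraints. By Theorem~\ref{thm:edge}, this behavior is impossible for edge-concave programs in the standard form \eqref{eq:QP}.
\end{remark}

\section{Explicit Bounds on the Approximation Gap}\label{sec:explicit}

Our nonasymptotic bounds use the two gaps
\[
\delta\coloneqq\min_{v\in\cV\setminus\cS}f(v)-f^\star\in(0,\infty],\qquad\kappa\coloneqq\min_{v\in\cV\cap\cS}\kappa_v.
\]

\begin{theorem}[Explicit bounds]\label{thm:explicit}
\leavevmode
\begin{enumerate}
\item If $\rM$ is edge-concave and $\cS$ is convex, for instance a single point, then for every $\eps>0$,
\[
\dist(\xe,\cS)\leq2R_1\exp\Bigl(\bar R-\frac{\delta}{\eps R_1}\Bigr).
\]
\item If $Q\leq0$ on $\ker\rA$, then $\cS$ is a union of pairwise disjoint faces of $\cK$. Let $0<\eps<\delta/R_\sH$ and $\tau\coloneqq\exp\bigl(\bar R-\frac{\kappa}{2\eps R_1}\bigr)$. Then one of these faces, $F$, satisfies
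\begin{equation}\label{eq:explicit}
\dist(\xe,F)\leq\min\Bigl\{2R_1\tau,\ \ 4R_1\tau^2,\ \ C_F\,e^{-(1-\tau)\lambda_z/\eps}\Bigr\},
\end{equation}
where $z$ maximizes $\sH$ on $F$ and $C_F\coloneqq2R_1\exp(\max_{P_z}\psi_z)/\min_{v\in\cV\setminus F}m_z(v)$.
\end{enumerate}
\end{theorem}

For small $\eps$, the face $F$ contains a point of $\cZ$ with $\lambda_z=\lambda$, by the selection described after Theorem~\ref{thm:main}. Since $\tau/\eps\to0$, the third bound in \eqref{eq:explicit} is then within a constant factor of the true distance. The first bound already contains Theorem~\ref{thm:KRG}.

\begin{proposition}[Comparison of constants]\label{prop:compare}
If $\rM=-\rB\T\rB$, then $\kappa\geq\Delta$ and $\delta\geq\min\{\alpha,\gamma^2/8,\Delta\}$. Hence Theorem~\ref{thm:explicit}(2) implies Theorem~\ref{thm:KRG}.
\end{proposition}

\begin{remark}[Size of the improvement]
The proof in \cite{KRG25} gives the exponent $\Delta/R_1$, twice the stated one. Even this can fall short of $\lambda$ by an arbitrary factor. On the probability simplex in $\RR^3$, take $\rB=(0,\eta,1)$ and $c=(0,1,1)\T$ with $0<\eta<1$. The unique solution is $v=(1,0,0)\T$, and $\cC_v=(-\infty,1]$. Thus $\Delta=\eta/2$, whereas $\lambda=\kappa=1$.
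\end{remark}

For integer data, both gaps can be bounded without solving the problem.

\begin{corollary}[Softassign]\label{cor:softassign}
Let $\cK$ be the set of $N\times N$ bistochastic matrices. If $\rM$ and $c$ have integer entries and $Q\leq0$ on $\ker\rA$, then for every $\eps>0$,
\[
\dist(\xe,\cS)\leq4e^2N^3\exp\Bigl(-\frac1{N\eps}\Bigr).
\]
For each $N\geq2$, the exponent $1/N$ is attained by some instance.
\end{corollary}

Thus $1/\eps=O(N\log N)$ suffices for any fixed accuracy, regardless of the size of $\rM$. The same order was obtained for linear assignment in \cite{Wee18}.

\section{Approximation Rates for Gromov--Wasserstein Alignment}\label{sec:GW}

Let $\mu_0,\mu_1$ be probability measures with full support on finite sets $\mathcal X_0,\mathcal X_1$, let $k_i:\mathcal X_i\times\mathcal X_i\to\RR$, and let $p>0$. The GW problem minimizes
\[
f(\pi)=\sum_{x,x'\in\mathcal X_0}\ \sum_{y,y'\in\mathcal X_1}|k_0(x,x')-k_1(y,y')|^p\,\pi_{xy}\pi_{x'y'}
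\]
over the polytope of couplings of $\mu_0$ and $\mu_1$. Let $\pi^\star_\eps$ minimize $f-\eps\sH$. The rates in \cite[Corollary 2]{KRG25} require $p=2$ and kernels for which $f$ is concave. Neither condition is needed here.

\begin{corollary}\label{cor:GW}
For all $k_0,k_1$, and $p>0$,
\[
\dist(\pi_\eps^\star,\cS)=O(\eps\log(1/\eps)),\qquad f(\pi^\star_\eps)-f^\star=O(\eps^2\log^2(1/\eps)).
\]
If $k_0,k_1$ are positive powers of metrics, $|\mathcal X_0|\geq2$, and $f^\star=0$, then both quantities are of exact order $e^{-\lambda/\eps}$, where
\[
\lambda=2\min_{x\neq\tilde x}\sum_{x'\in\mathcal X_0}|k_0(x,x')-k_0(\tilde x,x')|^p\,\mu_0(x').
\]
\end{corollary}

For isomorphic spaces, the exponent can therefore be computed in $O(|\mathcal X_0|^3)$ operations without knowing an isomorphism. The same sums appear in the null limit law of the empirical GW distance \cite[Corollary 2]{RMPG26}.

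\section{Proofs of Main Results}

We repeatedly use the following expansion, proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
Fix $z\in\cK$. For $z+d\in\cK$ and $m=m_z(d)$,
\[
\sH(z+d)-\sH(z)=h\T d+\sH(d_J)-D(d),\qquad \frac{\|d\|^2-m^2}{2R_1}\leq D(d)\leq C\|d\|^2,
\]
where $D\geq0$ is smooth near $0$ and $\nabla D(0)=0$. If $m>0$, then
\begin{equation}\label{eq:scale}
h\T d+\sH(d_J)=m\bigl(\psi(d/m)+\log(1/m)\bigr),\qquad \sH(d_J)\leq m\log(n/m).
\end{equation}
Moreover, for all $\eps,\theta>0$,
\begin{equation}\label{eq:young}
\eps\sH(d_J)\leq\theta m+n\eps e^{-\theta/\eps}.
\end{equation}
\end{lemma}

In particular, for fixed $d\in T_z$ and $t\downarrow0$,
\begin{equation}\label{eq:slope}
\sH(z+td)-\sH(z)=m_z(d)\,t\log(1/t)+O(t).
\end{equation}
Taking $d$ to point towards a strictly positive element of $\cK$, we see that every local minimizer of $f_\eps$, $\eps>0$, is strictly positive. The same holds for the maximizer of $\sH$ on $\cK$.

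\subsection{Proofs for Section~\ref{sec:general}}\label{pf:general}
The next lemma is proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
Fix $z\in\cZ$. Then $N=N_z$ is a subspace, and there is $\mu>0$ with the following properties.
\begin{enumerate}
\item If $d\in T^0$ and $v\in N$, then $v\T\rM d=0$ and $Q(d)\geq4\mu\dist(d,N)^2$.
\item For each $d\in T$ there is $d'\in T^0$ with $\|d-d'\|\leq Cg\T d$ and
\begin{equation}\label{eq:growth}
f(z+d)-f^\star\geq(1-C\|d\|)\,g\T d+\max\bigl\{\tfrac12Q(d'),\ \mu\dist(d,N)^2\bigr\}.
\end{equation}
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Proposition~\ref{prop:Z}}
By \eqref{eq:growth}, every solution near $z$ lies in $z+N$. Conversely, if $d\in N$ is small, then $z+d\in\cK$ and $f(z+d)=f^\star$. Hence $\cS$ and $z+N$ agree near $z$. Since $z$ maximizes $\sH$ on $\cS$, we have $h\perp N$, and strict concavity of $\sH$ shows that $z$ is isolated in $\cZ$. As $\cZ$ is compact, it is finite.

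For the first two types, the function defining $a_z$ is invariant under translation by $N$. By Lemma~\ref{lem:growth}(1), it is at most $C\rho-2\mu\rho^2$, where $\rho=\dist(d,N)$. Its maximum is therefore attained. The maximum is positive because the linear part is positive in some admissible direction. For the third type, $\psi$ and $\xi\mapsto g\T\xi$ are invariant under translation by $L$, and $P\cap L^\perp$ is compact. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
A point $z\in\cZ$ is centered with $\lambda_z=\infty$ exactly when it maximizes $\sH$ on $\cK$. In that event $\cZ=\{z\}$, and $z$ is the unique minimizer of every $f_\eps$. This is case (4), which we exclude from now on. Exactly one of the other three cases then applies.

Choose disjoint closed balls about the points of $\cZ$, and let $U_z$ be the intersection of $\cK$ with the ball about $z$. Fix $z\in\cZ$ and put
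\begin{equation}\label{eq:Phi}
\Phi(d)\coloneqq f_\eps(z)-f_\eps(z+d)=\eps\bigl(h\T d+\sH(d_J)-D(d)\bigr)-g\T d-\tfrac12Q(d).
\end{equation}
Let $d=d_\eps$ be any maximizer of $\Phi$ over $U_z-z$, and let $G_z\coloneqq\Phi(d)$. The argument of \eqref{eq:basic} shows that $d\to0$. Write $m=m_z(d)$ and $\rho=\dist(d,N)$, and take $d'$ from Lemma~\ref{lem:growth}. For small $\eps$, Proposition~\ref{prop:Z} gives
\begin{equation}\label{eq:rho}
\dist(z+d,\cS)=\rho,\qquad |h\T d|+m\leq C\rho.
\end{equation}
The inequality holds because both linear forms vanish on $N$. We estimate $G_z$ and $\rho$ for each type.

\medskip\noindent\emph{Step 1: degenerate points.}
Let $\sigma=\eps\log(1/\eps)$, and let $\xi\in T^0$ attain $a_z$. By \eqref{eq:slope},
\[
G_z\geq\Phi(\sigma\xi)=\eps\sigma\log(1/\sigma)\,m_z(\xi)-\tfrac12\sigma^2Q(\xi)+O(\eps\sigma)=(a_z+o(1))\sigma^2.
\]
On the other hand, \eqref{eq:scale}, \eqref{eq:growth}, and \eqref{eq:rho} give $G_z\leq C\eps\rho\log(1/\rho)-\mu\rho^2$. When $\rho\leq\eps$, this is at most $C\eps\sigma=o(\sigma^2)$. So $\rho>\eps$ for small $\eps$, and then
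\[
\tfrac12a_z\sigma^2\leq C\sigma\rho-\mu\rho^2.
\]
This forces $\rho\asymp\sigma$, and in particular $\eps h\T d=o(\sigma^2)$. Now use \eqref{eq:young} with $\theta=\sigma$, the bound $m\leq m_z(d')+Cg\T d$, and \eqref{eq:growth}:
\[
G_z\leq\sigma m_z(d')-\tfrac12Q(d')-(1-C\|d\|-C\sigma)\,g\T d+o(\sigma^2)\leq(a_z+o(1))\sigma^2.
\]
Thus $G_z\sim a_z\sigma^2$.

\medskip\noindent\emph{Step 2: off-center points.}
Here $T^0=L$. If $\xi\in L$ attains $a_z$, then $G_z\geq\Phi(\eps\xi)=a_z\eps^2+O(\eps^3)$. Taking $\theta=\frac12\min\{\lambda_z,1\}$ in \eqref{eq:young} gives $\eps\sH(d_J)\leq\frac12g\T d+o(\eps^2)$. Hence, for small $\eps$,
\[
G_z\leq\eps h\T d-\tfrac14g\T d-\max\bigl\{\tfrac12Q(d'),\mu\rho^2\bigr\}+o(\eps^2).
\]
Since $h\T d\leq h\T d'+Cg\T d$, the right side is at most $a_z\eps^2+o(\eps^2)$. It is also at most $C\eps\rho-\mu\rho^2+o(\eps^2)$. Comparing with the lower bound gives $G_z\sim a_z\eps^2$ and $\rho\asymp\eps$.

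\medskip\noindent\emph{Step 3: centered points.}
Let $\sigma=a_ze^{-\lambda_z/\eps}$, and let $\xi^\star\in P$ attain $a_z$. Then \eqref{eq:scale} gives
\begin{equation}\label{eq:lower3}
G_z\geq\Phi(\sigma\xi^\star)=\eps\sigma+O(\sigma^2)>0.
\end{equation}
Since $\Phi\leq0$ on $L$, we have $m>0$. With $\xi=d/m$, \eqref{eq:scale} and \eqref{eq:growth} yield
\begin{equation}\label{eq:upper3}
0<G_z\leq\eps m\bigl(\psi(\xi)+\log(1/m)\bigr)-\eps D(d)-(1-C\|d\|)\,m\,g\T\xi.
\end{equation}
The functions $\psi(\xi)$ and $g\T\xi$ are bounded on $P$, and $g\T\xi\geq\lambda_z$. It follows that $m\leq Ce^{-\lambda_z/(2\eps)}$ and $D(d)\leq m(C+\log(1/m))$. By Lemma~\ref{lem:entropy}, $\|d\|=o(\eps)$. Compactness of $P\cap L^\perp$ also gives
\[
\max_{\zeta\in P}\Bigl\{\psi(\zeta)-\frac{g\T\zeta-\lambda_z}{\eps}\Bigr\}\longrightarrow1+\log a_z.
\]
Writing $m=\sigma y$, we deduce from \eqref{eq:lower3} and \eqref{eq:upper3} that, for some $\eta_\eps\to0$,
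\[
1-o(1)\leq\frac{G_z}{\eps\sigma}\leq y(1+\eta_\eps-\log y)\leq e^{\eta_\eps}.
\]
Thus $G_z\sim\eps\sigma$, and $y$ is bounded away from $0$ and $\infty$. That is, $m\asymp\sigma$.

To obtain $\rho\asymp\sigma$, it remains by \eqref{eq:rho} to show that $\rho\leq Cm$. Split $d=u+w$ as in \eqref{eq:split}, so that $\|w\|\leq Cm$. Write $u=u_0+u_1$ with $u_0\in N$ and $u_1\in L\cap N^\perp$. For $v\in\{u,u_1\}$ we have $d-v\in T$ and $\|d-v\|\leq\|d\|$, so $z+d-v\in U_z$ for small $\eps$. As $g,h\perp L$, the inequality $\Phi(d)\geq\Phi(d-v)$ reads
\[
\tfrac12Q(d)+\eps D(d)\leq\tfrac12Q(d-v)+\eps D(d-v).
\]
Take $v=u$. Since $Q(u)\geq0$, we get $\eps D(d)\leq|u\T\rM w|+\eps D(w)\leq C\|d\|m$, and so $\eps\|d\|\leq Cm$ by Lemma~\ref{lem:entropy}. Next take $v=u_1$. By Lemma~\ref{lem:growth}(1) and $\nabla D(0)=0$,
\[
2\mu\|u_1\|^2\leq\tfrac12Q(u_1)\leq|u_1\T\rM w|+C\eps\|d\|\|u_1\|\leq Cm\|u_1\|.
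\]
Therefore $\rho\leq\|u_1\|+\|w\|\leq Cm$.

\medskip\noindent\emph{Step 4: selection.}
For small $\eps$, each $\xe$ lies in some $U_z$, minimizes $f_\eps$ there, and satisfies $G_z=G(\eps)=\max_{z'\in\cZ}G_{z'}$. By Steps 1--3, this $z$ is degenerate in case (1), is off-center in case (2), and has $\lambda_z=\lambda$ in case (3). Since $\cZ$ is finite, the claims about $G$ and the distance follow.

\medskip\noindent\emph{Step 5: the cost gap.}
For $\beta>0$, let
\[
\Psi(\beta)\coloneqq\beta G(1/\beta)=\max_{x\in\cK}\bigl\{\sH(x)-\sH^\star-\beta(f(x)-f^\star)\bigr\}.
\]
At $\beta=1/\eps$ the maximum is attained by $\xe$. Using $\xe$ as a competitor at $\beta\pm s$, where $0<s<\beta$, gives
\[
\frac{\Psi(\beta)-\Psi(\beta+s)}s\leq f(\xe)-f^\star\leq\frac{\Psi(\beta-s)-\Psi(\beta)}s.
\]
Fix $\eta\in(0,1)$. In cases (1) and (2), $\Psi(\beta)$ is asymptotic to $a\log^2(\beta)/\beta$ and $a/\beta$, respectively. With $s=\eta\beta$, the two bounds divided by $G(\eps)$ tend to $1/(1+\eta)$ and $1/(1-\eta)$. In case (3), $\Psi(\beta)\sim ae^{-\lambda\beta}$. With $s=\eta$, the two bounds divided by $ae^{-\lambda\beta}$ tend to $(1-e^{-\lambda\eta})/\eta$ and $(e^{\lambda\eta}-1)/\eta$. Letting $\eta\downarrow0$ completes the proof. \qed

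\subsection{Proofs for Section~\ref{sec:edge}}\label{pf:edge}
The main step is the following.

\begin{proposition}\label{prop:local}
Let $\rM$ be edge-concave. Suppose that $x=x^{(k)}$ is a local minimizer of $f_\eps$ with $\eps=\eps_k\downarrow0$, and that $x^{(k)}\to z$. Then $z$ is stable, and $m_z(x)\asymp e^{-\lambda_z/\eps}$ along the sequence.
\end{proposition}

\subsubsection{Proof of Proposition~\ref{prop:local}}
Since $x>0$, the formula $\langle\xi,\zeta\rangle_x\coloneqq\sum_i\xi_i\zeta_i/x_i$ defines an inner product, with norm $\|\cdot\|_x$. Put $d=x-z$. The first- and second-order conditions state that, for every $\xi\in\ker\rA$,
\begin{equation}\label{eq:FO}
g\T\xi+\xi\T\rM d=\eps\,\xi\T\nabla\sH(x),\qquad Q(\xi)+\eps\|\xi\|_x^2\geq0.
\end{equation}
Suppose that $\xi,\zeta\in\ker\rA$ satisfy $Q(\xi)\leq0$ and $Q(\zeta)\leq0$. The Cauchy--Schwarz inequality for the nonnegative form in \eqref{eq:FO} gives $|\xi\T\rM\zeta+\eps\langle\xi,\zeta\rangle_x|\leq\eps\|\xi\|_x\|\zeta\|_x$. Hence
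\begin{equation}\label{eq:key}
|\xi\T\rM\zeta|\leq2\eps\|\xi\|_x\|\zeta\|_x.
\end{equation}

\medskip\noindent\emph{Step 1: $f$ is constant on $F_z$.}
The space $L$ is spanned by edge directions of $F_z$, and $\|v\|_x\leq C\|v\|$ for $v\in L$. Passing to the limit in \eqref{eq:key} and \eqref{eq:FO} shows that $v\T\rM v'=0$ and $g\T v=0$ for all $v,v'\in L$. So $f$ is constant on $F_z$. By Assumption~\ref{assn}, $J\neq\emptyset$. Thus $m\coloneqq m_z(x)$ is positive and tends to $0$.

\medskip\noindent\emph{Step 2: decomposition along edges.}
Fix a vertex $v_0$ of $F_z$. The edge directions at $v_0$ generate a cone containing $\cK-v_0$. Those within $F_z$ belong to $L$. Rescale the others to lie in $P$, and call them $\xi_1,\dots,\xi_r$. Then $Q(\xi_k)\leq0$ and $T=L+\mathrm{cone}(\xi_1,\dots,\xi_r)$, so $\lambda_z=\min_kg\T\xi_k$. Write
\[
d=u+\sum_{k=1}^rt_k\xi_k,\qquad u\in L,\quad t_k\geq0,\quad\sum_kt_k=m.
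\]
By splitting the sequence into at most $r$ subsequences and relabeling, we may assume that $t_1=\max_kt_k$. Then $t_1\geq m/r$.

For $j\in J$ we have $x_j\geq t_k(\xi_k)_j$, and the other coordinates of $x$ are bounded away from $0$. Hence $t_k\|\xi_k\|_x^2\leq C$. Let $\Pi$ be the orthogonal projection onto $L$. Now \eqref{eq:key} gives
\begin{equation}\label{eq:interaction}
\sqrt{t_kt_l}\,|\xi_k\T\rM\xi_l|\leq C\eps,\qquad\sqrt{t_k}\,\|\Pi\rM\xi_k\|\leq C\eps.
\end{equation}
The vectors $\Pi\rM\xi_k$ are fixed. Therefore, for each $k$,
\begin{equation}\label{eq:dichotomy}
\text{either}\quad\Pi\rM\xi_k=0\quad\text{or}\quad t_k=O(\eps^2).
\end{equation}

\medskip\noindent\emph{Step 3: $z$ maximizes $\sH$ on $F_z$.}
Step 1 and \eqref{eq:dichotomy} give $\|\Pi\rM d\|=O(\eps^2)$. By \eqref{eq:FO}, $\|\Pi\nabla\sH(x)\|=O(\eps)$, and in the limit $h\perp L$. It follows that
\[
\sum_{i\notin J}u_i\log(x_i/z_i)=u\T(h-\nabla\sH(x))\leq C\eps\|u\|.
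\]
For $i\notin J$ we have $\log(x_i/z_i)=\omega_id_i$ with $\omega_i\to1/z_i$, and $d_i=u_i+O(m)$. The left side is thus at least $C^{-1}\|u\|^2-Cm\|u\|$, which yields $\|u\|=O(\eps+m)$.

\medskip\noindent\emph{Step 4: the exponent.}
We claim that $\xi_1\T\rM d=O(\eps)$. Since $t_l\leq\sqrt{t_1t_l}$, \eqref{eq:interaction} gives $t_l\,\xi_1\T\rM\xi_l=O(\eps)$ for all $l$. If $\Pi\rM\xi_1=0$, then $\xi_1\T\rM u=0$. Otherwise $m\leq rt_1=O(\eps^2)$ by \eqref{eq:dichotomy}, and so $\|u\|=O(\eps)$. This proves the claim.

As $x_j\leq m$ for $j\in J$, \eqref{eq:FO} gives, for every $k$,
\begin{equation}\label{eq:edgeFO}
g\T\xi_k+\xi_k\T\rM d=\eps\sum_{j\in J}(\xi_k)_j\log(1/x_j)+O(\eps)\geq\eps\log(1/m)-C\eps.
\end{equation}
For $k=1$ we also have $x_j\geq(\xi_1)_j\,m/r$, so the sum equals $\log(1/m)+O(1)$. By the claim,
\[
\log(1/m)=g\T\xi_1/\eps+O(1).
\]
Since $m\to0$, it follows that $g\T\xi_1>0$. Passing to the limit in \eqref{eq:edgeFO} gives $g\T\xi_k\geq g\T\xi_1$ for every $k$. Hence $\lambda_z=g\T\xi_1>0$ and $m\asymp e^{-\lambda_z/\eps}$. \qed

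\subsubsection{Proof of Theorem~\ref{thm:edge}}
We begin with part (1). Let $z$ be stable. Then $g\perp L$ and $Q$ vanishes on $L$, so \eqref{eq:split} gives
\begin{equation}\label{eq:flat}
|Q(d)|\leq C\|d\|\|d_J\|,\qquad d\in\ker\rA.
\end{equation}
Consequently $f(x)-f(z)\geq\frac12\lambda_zm_z(x)$ on the intersection $U_z$ of $\cK$ with a small closed ball about $z$. We take these sets to be disjoint. Points of $F_z$ near $z$ are therefore local minimizers of $f$.

Now let $x=z+d\in\cK$ be near $z$ with $m_z(x)>0$, and split $d=u+w$ as in \eqref{eq:split}. Then $x-w\in\cK$ and $\nabla f(x)\T w\geq(\lambda_z-C\|d\|)m_z(x)>0$, so $x\notin\cS_{\mathrm{loc}}$. Thus $\cS_{\mathrm{loc}}$, $F_z$, and $z+L$ agree near $z$, and
\begin{equation}\label{eq:locdist}
\dist(x,\cS_{\mathrm{loc}})=\dist(x,F_z)=\|w\|\in[C^{-1}m_z(x),\,Cm_z(x)].
\end{equation}

A minimizer $x$ of $f_\eps$ over $U_z$ satisfies $\frac12\lambda_zm_z(x)\leq\eps(\sH(x)-\sH(z))$. Its cluster points lie in $F_z$ and have entropy at least $\sH(z)$, so $x\to z$. For small $\eps$, it is therefore a local minimizer of $f_\eps$ on $\cK$.

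Conversely, by Proposition~\ref{prop:local} and compactness, for small $\eps$ every local minimizer of $f_\eps$ lies in some $U_z$ with $z$ stable. Those in $U_z$ converge to $z$ and satisfy $m_z(x)\asymp e^{-\lambda_z/\eps}$ uniformly, since otherwise some convergent sequence would contradict that proposition. With \eqref{eq:locdist}, this gives the stated distances.

For uniqueness, suppose that $x\neq x'$ are local minimizers in $U_z$, and let $\xi=x-x'$. For small $\eps$, every $y\in[x,x']$ is strictly positive and has $m_z(y)\leq\eps^3$. Hence
\[
\eps\|\xi\|_y^2\geq\eps\max\Bigl\{\frac{\|\xi\|^2}{R_1},\frac{\|\xi_J\|^2}{\eps^3}\Bigr\}\geq\frac{\|\xi\|\|\xi_J\|}{\sqrt{R_1\eps}}\geq2|Q(\xi)|,
\]
where the last step uses \eqref{eq:flat} and the smallness of $\eps$. So $f_\eps$ is strictly convex on $[x,x']$, a contradiction.

Finally, for small $\eps$, \eqref{eq:basic} shows that $\xe=x_\eps(z)$ for some stable $z\in\cZ$. Then $F_z\subset\cS$, so $\dist(\xe,\cS)$ is exponentially small. This excludes cases (1) and (2) of Theorem~\ref{thm:main}, and $\lambda_z<\infty$ excludes case (4).

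For part (2), let $[v,v']$ be an edge with $Q(v'-v)>0$. Let $s\in\{0,1\}^n$ indicate the coordinates that vanish on this edge. Fix $z\in[v,v']$ and set $c=\theta s-\rM z$ with $\theta>0$, so that $g_z=\theta s$. By \eqref{eq:split} at the midpoint of the edge, every $x\in\cK$ satisfies $x-z=t(v'-v)+w$ with $t\in\RR$ and $\|w\|\leq Cs\T x$. Since $\cK$ is bounded,
\[
f(x)-f(z)=\theta s\T x+\tfrac12Q(x-z)\geq(\theta-C)s\T x+\tfrac12t^2Q(v'-v),
\]
with $C$ independent of $\theta$. For large $\theta$, therefore, $\cS=\{z\}$.

If $z=v$, then $g_z\T(v'-v)=0$ and $v'\notin F_z$, so $z$ is degenerate. If $z$ is an interior point of the edge that does not maximize $\sH$ on it, then $\lambda_z\geq\theta$ and $z$ is off-center. \qed

\subsection{Proofs for Section~\ref{sec:explicit}}

\subsubsection{Proof of Theorem~\ref{thm:explicit}}
Write $x=\xe$ and $E=f(x)-f^\star$. We first recall the estimate of \cite{Wee18}. Suppose that $x=(1-t)s+ty$ with $s\in\cS$, $y\in\cK$, and $0<t\leq1$. Subadditivity of $r\mapsto-r\log r$ gives
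\[
\sH(x)\leq(1-t)\sH(s)+t\sH(y)-R_1\bigl(t\log t+(1-t)\log(1-t)\bigr).
\]
Since $E\leq\eps(\sH(x)-\sH(s))$ and $-(1-t)\log(1-t)\leq t$, we obtain
\begin{equation}\label{eq:weed}
E\leq\eps R_1t\bigl(\bar R+\log(1/t)\bigr),\qquad\|x-s\|\leq2R_1t.
\end{equation}
All bounds below are trivial when $t=0$.

\medskip\noindent\emph{Part (1).}
Every $x\in\cK$ is a convex combination $\sum_{v\in\cV}p_vv$ with $f(x)\geq\sum_vp_vf(v)$. Indeed, if $x$ is not a vertex, intersect $F_x$ with a line through $x$ parallel to one of its edges. The function $f$ is concave on the resulting segment, whose endpoints lie in faces of smaller dimension, and induction applies.

Let $t=\sum_{v\notin\cS}p_v$, so that $E\geq\delta t$. Since $\cS$ is convex, \eqref{eq:weed} applies with this $t$. It gives $t\leq\exp(\bar R-\delta/(\eps R_1))$, as required.

\medskip\noindent\emph{Part (2).}
Consider the symmetric function, affine in each argument,
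\begin{align*}
\phi(s,y)&\coloneqq\tfrac12s\T\rM y+\tfrac12c\T(s+y)-f^\star\\
&=\tfrac12\bigl(f(s)+f(y)\bigr)-f^\star-\tfrac14Q(s-y)=f(s)-f^\star+\tfrac12g_s\T(y-s).
\end{align*}
It is nonnegative on $\cK\times\cK$. It vanishes exactly when $s,y\in\cS$ and $s-y$ lies in the null space of the semidefinite form $Q|_{\ker\rA}$. This defines an equivalence relation on $\cS$. Each class is the zero set of a nonnegative affine function $\phi(s,\cdot)$ on $\cK$, and is therefore a face.

For a class $F$, the function $\ell_F(y)\coloneqq2\phi(s,y)=g_s\T(y-s)$ does not depend on $s\in F$, because $Q(s-y)$ does not. It vanishes on $F$ and is at least $\kappa$ on $\cV\setminus F$. Also, $\phi(v,w)\geq\delta$ for $v,w\in\cV\setminus\cS$.

Write $x=\sum_vp_vv$ as a convex combination of vertices, so that $E=\sum_{v,w}p_vp_w\phi(v,w)$. Let $p_0$ be the weight of $\cV\setminus\cS$, let $p_F$ be the weight of the class $F$, and put $t=1-\max_Fp_F$. By \eqref{eq:basic}, $E<\delta$. Hence $p_0<1$ and
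\[
E\geq p_0^2E+\frac\kappa2\Bigl(1-p_0^2-\sum_Fp_F^2\Bigr),\qquad\sum_Fp_F^2\leq(1-t)(1-p_0)\leq(1-t)(1-p_0^2).
\]
These inequalities give $E\geq\kappa t/2$.

Now fix $F$ with $p_F=1-t$, and write $x=(1-t)s+ty$ with $s\in F$ and $y\in\conv(\cV\setminus F)$. By \eqref{eq:weed}, $t\leq\tau$, which is the first bound. Since $\phi\geq0$, we also have
\begin{equation}\label{eq:cross}
E=\phi(x,x)\geq2t(1-t)\phi(s,y)=(1-t)\ell_F(x)\geq\kappa t(1-t).
\end{equation}
If $\tau\leq\frac12$, then $t\leq\frac12$, and so $\frac{t}{1-t}\log\frac1t\leq\log2$. Combining \eqref{eq:cross} and \eqref{eq:weed} yields
\[
\frac{\kappa}{\eps R_1}\leq\frac{\bar R+\log(1/t)}{1-t}\leq2\bar R+\log(2/t),
\]
that is, $t\leq2\tau^2$. If $\tau>\frac12$, the same conclusion follows from $t\leq\tau$. This is the second bound.

Finally, let $z$ maximize $\sH$ on $F$. By \eqref{eq:slope}, $F_z=F$. Thus $h_z\perp L_z$, and $\psi_z$ attains its maximum on $P_z$. With $m=m_z(x)$, \eqref{eq:cross} and Lemma~\ref{lem:entropy} give
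\[
(1-t)\lambda_zm\leq E\leq\eps\bigl(\sH(x)-\sH(z)\bigr)\leq\eps m\Bigl(\max_{P_z}\psi_z+\log(1/m)\Bigr).
\]
The third bound follows, since $t\leq\tau$ and $m\geq t\min_{v\in\cV\setminus F}m_z(v)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:compare}}
The inequality $\kappa\geq\Delta$ holds by definition. Let $w\in\cV\setminus\cS$ satisfy $f(w)-f^\star<\min\{\alpha,\gamma^2/8\}$. We must show that $f(w)-f^\star\geq\Delta$.

Since $W(\rB w)\leq f(w)<f^\star+\alpha$, we have $\rB w\in\cC_v$ for some $v\in\cV\cap\cS$. Put $r=\|\rB(w-v)\|$. Then $W(\rB w)=f^\star+r^2/2$, so $r<\gamma/2$. Moreover,
\[
f(w)-f^\star=g_v\T(w-v)-r^2/2.
\]
If $r=0$, this positive quantity is at least $\kappa_v\geq\Delta$. If $r>0$, the point $u=\rB v+\gamma_v\rB(w-v)/r$ lies in $\cC_v$. The inequality $(c-\rB\T u)\T(w-v)\geq0$ then reads $g_v\T(w-v)\geq\gamma_vr$. Hence $f(w)-f^\star\geq\gamma_vr/2\geq\Delta$. \qed

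\subsubsection{Proof of Corollary~\ref{cor:softassign}}
The vertices are permutation matrices, so $\delta\geq\frac12$ and $\kappa\geq1$. Also $R_1=N$ and $R_\sH=N\log N$. For $\eps<1/(2N\log N)$, the claim follows from the second bound in \eqref{eq:explicit}. For larger $\eps$, the claimed bound exceeds $2N$, and hence the diameter of $\cK$.

For sharpness, take $\rM=0$ and the cost used in \cite{Wee18}, namely $c_{ij}=0$ if $j\in\{i,i+1\}$ and $c_{ij}=1$ otherwise. The identity is the unique solution. Any other permutation has cost at least $1$ and off-diagonal mass at most $N$, and the cyclic shift attains both values. So $\lambda=1/N$ in Theorem~\ref{thm:main}(3). \qed

\subsection{Proof of Corollary~\ref{cor:GW}}
The first statement is trivial if $f$ is constant, and follows from Theorem~\ref{thm:main} otherwise.

For the second, suppose that $f(\pi)=0$. Any two points $(x,y),(x',y')$ in the support of $\pi$ satisfy $k_0(x,x')=k_1(y,y')$. In particular, $x=x'$ if and only if $y=y'$. Thus every solution is induced by a bijection that preserves the kernels and the measures, and the product coupling is not a solution.

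Identify the two spaces through such a bijection, so that the solution is $z=\mathrm{diag}(\mu_0)$. Then $L_z=\{0\}$, $m_z$ is the off-diagonal mass, and
\[
(g_z)_{x\tilde x}=2\sum_{x'}|k_0(x,x')-k_0(\tilde x,x')|^p\mu_0(x').
\]
This matrix is symmetric, zero on the diagonal, and positive elsewhere. So $\lambda_z$ is at least its smallest off-diagonal entry. Equality holds in the direction that moves equal mass from $(x,x),(\tilde x,\tilde x)$ to $(x,\tilde x),(\tilde x,x)$ for a minimizing pair. Every solution is therefore centered with $\lambda_z=\lambda$, and Theorem~\ref{thm:main}(3) applies. \qed

\section{Concluding Remarks}

The approximation rate of an entropically penalized QP is decided at its finitely many solutions of maximal entropy. If strict complementarity fails at one of them, the rate is $\eps\log(1/\eps)$. Otherwise it is $\eps$, unless each of them maximizes the entropy on its face, in which case the error is exponentially small. Edge-concavity is exactly the condition that guarantees the last alternative for all linear terms. Two questions remain.

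\medskip\noindent\textbf{Explicit thresholds.}
Our proofs of Theorems~\ref{thm:main} and~\ref{thm:edge} use compactness and do not say how small $\eps$ must be. Explicit ranges are provided only in the settings of Theorem~\ref{thm:explicit}. A quantitative version of Theorem~\ref{thm:edge} would tell an annealing scheme when to stop.

\medskip\noindent\textbf{Inexact solutions.}
Proposition~\ref{prop:local} uses local minimality only through the conditions \eqref{eq:FO} at a strictly positive point. Numerical methods satisfy these conditions approximately at best, and it would be useful to know what tolerance preserves the conclusion.

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
With $x=z+d$, the expansion holds for
\[
D(d)=\sum_{i\notin J}\bigl(x_i\log(x_i/z_i)-x_i+z_i\bigr).
\]
Each summand vanishes at $x_i=z_i$, as does its first derivative. Its second derivative is $1/x_i\geq1/R_1$. The summand is therefore at least $d_i^2/(2R_1)$, and it is at most $d_i^2/z_i$ because $\log r\leq r-1$. Since $\|d_J\|\leq m$, the bounds on $D$ follow.

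If $m>0$, then $\sH(d_J)=m\sH(d_J/m)+m\log(1/m)$ and $\sH(d_J/m)\leq\log n$, which gives \eqref{eq:scale}. Inequality \eqref{eq:young} is trivial for $m=0$. For $m>0$, it follows from $m\log(r/m)\leq r$ with $r=ne^{-\theta/\eps}$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
For $d\in T^0$ and small $t>0$, we have $z+td\in\cK$ and $f(z+td)-f^\star=\frac12t^2Q(d)$. So $Q\geq0$ on $T^0\supset L$, and $N$ is a subspace. If $Q(d)=0$, then $z+td\in\cS$. Since $z$ maximizes $\sH$ on $\cS$, \eqref{eq:slope} forces $m_z(d)=0$. Hence the zeros of $Q$ in $T^0$ are exactly the elements of $N$.

For $v\in N$, $d\in T^0$, and $s\in\RR$, we have $0\leq Q(d+sv)=Q(d)+2s\,v\T\rM d$, so $v\T\rM d=0$. Thus $Q(d)$ is unchanged when $d$ is projected onto $N^\perp$. The projection lies in the closed cone $T^0\cap N^\perp$, on which $Q$ is positive away from the origin. Compactness of the unit sphere gives (1).

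For (2), fix finitely many generators of $T$. Each has nonnegative inner product with $g$. Write $d$ as a nonnegative combination of them, and let $d'$ be the part formed by the generators orthogonal to $g$. Then $d'\in T^0$ and $\|d-d'\|\leq Cg\T d$. Since $g\T d\leq C\|d\|$, we obtain
\[
|Q(d)-Q(d')|+\|d-d'\|^2\leq C\|d\|\,g\T d.
\]
Moreover, by (1),
\[
\tfrac12Q(d')\geq2\mu\dist(d',N)^2\geq\mu\dist(d,N)^2-2\mu\|d-d'\|^2.
\]
Substituting these estimates into $f(z+d)-f^\star=g\T d+\frac12Q(d)$ gives \eqref{eq:growth}. \qed

\end{document}
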